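# Recursive decoding of Reed–Muller codes with unequal symbol energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reed–Muller codes ${m\brace r}$ of length $n=2^m$, $1\le r\le m-2$, are considered on the Gaussian channel. The transmitter may divide its energy unequally among the code positions, with zero energies allowed. The code and Dumer's recursive decoder of complexity $O(n\log n)$ are left unchanged. We ask how much energy per information bit is needed for the block error probability to vanish as $m\to\infty$. The Shannon limit $\ln 2$ is attainable if and only if $r=o(m)$. Bounded energy suffices when $r/m$ tends to a limit below $1/2$. For $\liminf r/m\ge 1/2$ we find the exact asymptotics: at rate $1/2$ the answer is $\sqrt{2m/\pi}\,\ln 2$, against $m\ln 2$ for equal energies. For fixed $r$, the rule of stopping at biorthogonal codes matters. If the recursion continues to repetition codes, no bounded energy suffices.

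## 1 Introduction

The Reed–Muller (RM) code ${m\brace r}$ consists of the value tables of Boolean polynomials of degree at most $r$ in $m$ variables. Its length and dimension are
$$n=2^m,\qquad k=k(m,r)=\sum_{a\le r}\binom ma .$$
Positions are words $x\in\{0,1\}^m$, which we also regard as sets. We write $|x|$ for weight and $xy$ for concatenation.

Splitting on the first variable writes a codeword as $(\mathbf u,\mathbf u+\mathbf v)$, with $\mathbf u\in{m-1\brace r}$ and $\mathbf v\in{m-1\brace r-1}$. Repeated splitting is a walk on the Pascal triangle. We record it as a binary *path*, with $1$ for a step to $\mathbf v$ and $0$ for a step to $\mathbf u$. A path $\pi$ of length $t$ leads to a node $(m-t,r-|\pi|)$, and nodes reached by different paths are counted separately. The $k$ paths of length $m$ and weight at most $r$ are the *information paths*. Each carries one coefficient of the polynomial.

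## 2 Background

Dumer's algorithm [1, 2] passes posterior probabilities along these paths and applies maximum-likelihood (ML) decoding at the nodes $(j,1)$ and $(j,j-1)$. Its noise thresholds correspond to an energy per bit that grows as a power of $n$ for fixed $r\ge2$, and as $\log n$ for fixed rate. The algebraic decoder of Saptharishi, Shpilka and Volk [4] also needs a power of $n$ and order $\log n$, respectively, for its guarantee to apply. RM codes of fixed rate achieve capacity under optimal decoding [5, 6], but we know of no polynomial-time decoder that does so; see [7].

As noted in [1], the recursion protects different paths very unequally. The usual remedy is to change the code by deleting weak paths. This gives the subcodes of [1, 3] and polar codes [8], including polar codes for a prescribed sequence of unequal channels [11].

In this paper we keep every information bit and choose the channels instead, by distributing a given total energy over the positions. Power allocation is known to bring a successive decoder to capacity for sparse superposition codes [12]. For RM codes, the closest work known to us concerns puncturing, to Hamming spheres [13] or over large fields [14]. We have not found the present question in the literature.

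## 3 Decoding

Throughout, $m\to\infty$ and the transmitted code has $1\le r\le m-2$. A *profile* is a set of energies $E_x\ge0$, fixed in advance and known to the receiver. A uniformly random codeword $\mathbf z$ is received as
$$Y_x=(-1)^{z_x}\sqrt{2E_x}+N_x,$$
with independent $N_x\sim\mathcal N(0,1)$. The total energy and the energy per bit $E_b/N_0$ are
$$\mathcal E=\sum_xE_x,\qquad \gamma=\mathcal E/k .$$
We write $Q$ for the normal tail function and $H$ for the binary entropy.

The decoder starts from the likelihoods $g_x=2\sqrt{2E_x}\,Y_x$ and the spreads $h_x=\tanh(g_x/2)$. It decodes $\mathbf v$ from the spreads $h_{0y}h_{1y}$, and then $\mathbf u$ from the likelihoods $g_{0y}+(-1)^{v_y}g_{1y}$. We consider two stopping rules:

- $\Psi_1$ is the algorithm of [1], which stops at the nodes $(j,1)$ and $(j,j-1)$.
- $\Psi_0$ stops at the nodes $(j,0)$ and $(j,j)$. This is successive cancellation.

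Both take $O(n\log n)$ real operations. A sequence of profiles is *reliable* if the block error probability tends to $0$. The decoder is $\Psi_1$ unless stated otherwise.

### 3.1 Recalculating the channels

For symmetric binary-input channels $V,V'$, let $V\oplus V'$ be the channel seen by the sum of their inputs. Let $V\times V'$ be the channel seen by a common input. Denote the channel at position $x$ by $W(x)$. When the earlier decisions are supplied correctly, the node of a path $\pi$ sees independent channels $W_\pi(y)$, where
$$W_{\pi1}(y)=W_\pi(0y)\oplus W_\pi(1y),\qquad W_{\pi0}(y)=W_\pi(0y)\times W_\pi(1y). \tag{1}$$

Let $P(V)$ be the ML error probability of one bit, and let $Z(V)=\mathbb E\sqrt{1-h^2}$ be the Bhattacharyya parameter. Thus $Z(W(x))=e^{-E_x}$. Put $Z_\pi(y)=Z(W_\pi(y))$. We use the following standard relations [8, 10], in which $Z=Z(V)$ and $Z'=Z(V')$:
$$Z(V\times V')=ZZ',\qquad Z(V\oplus V')\le Z+Z',\qquad P(V)\le Z\le2\sqrt{P(V)}, \tag{2}$$
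$$1-Z(V\oplus V')^2\le(1-Z^2)(1-Z'^2). \tag{3}$$

Both operations preserve channel degradation [15], and $V\times V'$ is at least as good as either factor. We may therefore build a profile as a sum of several parts and bound each node using only one part.

A position of large energy $M$ is called a *pilot*. Its hard decision is wrong with probability at most $e^{-M}$. In bounding an ML error probability, we may thus treat a pilot as noiseless and add $e^{-M}$.

**Lemma 1** (paths). *The block error probability is at most the sum of the ML error probabilities of the end nodes on the channels (1). Each of these is at most $\sum Z_\xi$, taken over the information paths $\xi$ through that node. Moreover,*
$$Z_\pi(y)\le\sum_{x\subseteq\pi}Z(W(xy)). \tag{4}$$

*Proof.* The first claim follows by considering the first node that errs. ML decoding of a node is no worse than continuing the recursion to single bits, which gives the second claim. Inequality (4) follows from (1), (2) and $Z\le1$ by induction. ∎

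### 3.2 A profile on a Hamming ball

Define
$$S(m,r)=\sum_{j=0}^r2^jk(m-j,r-j)=\sum_{a\le r}(2r-2a+1)\binom ma,\qquad \Lambda=\frac{S(m,r)}{k}. \tag{5}$$
The two sums agree because both satisfy $S(m,r)=k(m,r)+2S(m-1,r-1)$ and $S(m,0)=1$.

*Qualitative analysis.* After $j$ steps to $\mathbf v$, a symbol is the sum of $2^j$ transmitted symbols. It is informative only if most of them have energy about $j\ln2$ or more. However, the node needs only about $k(m-j,r-j)$ informative symbols. This suggests a total energy of $S(m,r)\ln2$. The next lemma serves all paths at once at a comparable cost.

**Lemma 2** (ball). *Let $0\le r\le m-2$, $w=r+2$ and $0<\varepsilon\le1$. There is a profile $G$, supported on $|x|\le w$, such that*
$$\sum_xG(x)\le(\ln2+\varepsilon)S(m,w)+\frac{m+1}{\varepsilon(m-w+1)}\,k(m,w). \tag{6}$$
*For any symmetric input channels with $Z(W(x))\le e^{-G(x)}$, every information path has $Z_\xi\le\exp(-\varepsilon(m-r)^2/2)$.*

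*Proof.* Let $o_j(y)$ be the number of zeros among the first $j$ symbols of $y$. For a word $y$ of length $l$, put
$$\lambda_i=\ln\big(1+e^{-\varepsilon(i+1)}\big),\qquad \ell_i(y,s)=\sum_{j=0}^{l-1}\lambda_{i+(o_j(y)-s)^+},\qquad f_i(s)=\varepsilon\sum_{a\le s}(s+1-a)\binom ia .$$
Set $G(x)=f_0(s)+\ell_0(x,s)$ when $s=w-|x|\ge0$. We claim that for a path $\pi$ with $i$ zeros,
$$-\ln Z_\pi(y)\ge f_i(s)+\ell_i(y,s)\qquad\text{whenever } s=w-|\pi|-|y|\ge0 . \tag{7}$$
Call $s$ the depth of $y$. The claim holds for the empty path.

In a step to $\mathbf u$, the positions $0y$ and $1y$ have depths $s$ and $s-1$. We have $f_i(s)+f_i(s-1)=f_{i+1}(s)$, where $f_i(-1)=0$. Also $\ell_i(0y,s)\ge\ell_{i+1}(y,s)$, because $\lambda_i$ decreases. Hence (7) is preserved.

In a step to $\mathbf v$, these positions have depths $s+1$ and $s$. Here
$$\ell_i(0y,s+1)=\ell_i(1y,s)=\lambda_i+\ell_i(y,s),\qquad f_i(s+1)\ge f_i(s)+\varepsilon(i+1).$$
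Adding the two bounds on $Z$ produces a factor $1+e^{-\varepsilon(i+1)}=e^{\lambda_i}$, so (7) is again preserved.

An information path ends with $s\ge2$ and $i\ge m-r$. Since $f_i(2)\ge\varepsilon i^2/2$, the bound on $Z_\xi$ follows.

It remains to prove (6). The condition $o_j(x)\le w-|x|$ says that the last $m-j$ symbols of $x$ have weight at most $w-j$. It therefore holds for exactly $S(m,w)$ pairs $(x,j)$ with $0\le j\le m$. A position of depth $s$ occurs in at least $s+1$ such pairs. So the terms $f_0$ and $\lambda_0$ together contribute at most $(\varepsilon+\ln2)S(m,w)$.

For a random word of weight $a\le w$, the $m+1$ values of $j$ are divided symmetrically among the $m-a+1$ values of $o_j$. Each $\lambda_i$ with $i\ge1$ thus occurs at most $(m+1)/(m-w+1)$ times on average. Finally, $\sum_{i\ge1}\lambda_i\le1/\varepsilon$. ∎

## 4 Summary of results

We call $\gamma^*$ the *threshold* if some reliable sequence of profiles has $\gamma\le(1+o(1))\gamma^*$, and every reliable sequence has $\gamma\ge(1-o(1))\gamma^*$. We begin with low orders.

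**Theorem 3.** *If $r=o(m)$, the threshold is the Shannon limit $\ln2$.*

The next theorem covers all codes of fixed rate.

**Theorem 4.** *If $\liminf r/m\ge1/2$, then $\Lambda\to\infty$ and the threshold is $\Lambda\ln2$. For fixed $\eta>0$, any profiles with $\gamma\le(1-\eta)\Lambda\ln2$ have block error probability tending to $1$. In particular, if $k/n\to R\in(0,1)$ and $Q(\alpha)=1-R$, the threshold is*
$$\left(\alpha+\frac{e^{-\alpha^2/2}}{R\sqrt{2\pi}}\right)\sqrt m\,\ln2 . \tag{8}$$

Between these ranges we determine the energy up to a constant factor.

**Theorem 5.** *If $r/m\to\rho\in(0,1/2)$, some reliable sequence has bounded $\gamma$. Every reliable sequence has $\gamma\ge\ln2+(1-\ln2)\rho-o(1)$.*

Passing to subsequences, we see that the Shannon limit is attainable if and only if $r=o(m)$.

Dumer [1] attributes most of his gain over earlier recursive algorithms to the stopping rule. With optimized energies, that rule gives an unbounded gain for fixed order. At fixed rate, even a much earlier stop does not lower the threshold.

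**Theorem 6.** *(a) For fixed $r$, every sequence of profiles that is reliable for $\Psi_0$ has $\gamma\to\infty$.*

*(b) Let $k/n\to R\in(0,1)$. The lower bound of Theorem 4 still holds if the recursion stops at codes of order $s$ and decodes them by any method, provided $(r-s)/\sqrt m\to\infty$.*

## 5 Proofs

### 5.1 High orders: Theorems 4 and 6(b)

*Upper bound.* For $a\le r+2$ within a fixed distance of $r$, we have $\binom m{a-1}\ge(1-o(1))\binom ma$. Each such coefficient is therefore $o(k)$. By (5),
$$\Lambda\to\infty,\qquad k(m,r+2)\sim k,\qquad S(m,r+2)\le S(m,r)+4k(m,r+2)\sim\Lambda k .$$
Also $2r-m\le\Lambda\le2m+1$.

If $m-r\ge m^{2/3}$, apply Lemma 2 with $\varepsilon=\Lambda^{-1/4}$. By Lemma 1, the error probability is at most $2^m\exp(-\Omega(m^{13/12}))$. The last term of (6) is $O(\Lambda^{1/4}k)$ for $r\le3m/4$, and $O(m^{7/12}k)$ otherwise. In both cases it is $o(\Lambda k)$.

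If $m-r<m^{2/3}$, then $k\sim n$ and $\Lambda\ge(1-o(1))m$. Take $E_x=m\ln2+\sqrt m$ for all $x$. With probability tending to $1$ all received signs are correct, and then so are all decisions.

Formula (8) follows from the second sum in (5) and the central limit theorem, since $r=m/2+(\alpha+o(1))\sqrt m/2$.

*Lower bound.* Put $p_x=Q(\sqrt{2E_x})$. The two output densities at $x$ have a symmetric common part of mass $2p_x$. Call $x$ *erased* when its output is drawn from that part.

The path $1^j$ leads to a code of dimension $k_j=k(m-j,r-j)$. Its spread at $y$ is a product over the *cell* of $2^j$ positions with suffix $y$. If this cell contains an erased position, the law of the spread does not depend on the codeword. Let $U_j$ count the cells without erasures. The word at this node is uniform and is decided from its spreads alone. Hence
$$\Pr\{\text{correct decoding}\}\le\mathbb E\min(1,2^{U_j-k_j}). \tag{9}$$

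Suppose $\mathcal E\le(1-\eta)\Lambda k\ln2$. Fix a small $\delta>0$, and let $J$ be the set of integers $j$ with $\delta\Lambda\le j\le r-\delta\Lambda$. Since $2^jk_j\le k$, for large $m$ we have
$$\sum_{j\in J}2^jk_j\ge(1-3\delta)\Lambda k . \tag{10}$$

Call $x$ *weak at level $j$* if $E_x<(1-\delta)j\ln2$. For $j\in J$ and large $m$, this implies $2p_x\ge2^{-(1-\delta/2)j}$. Let $n_j$ count the positions that are not weak. Then
$$\sum_{j\ge1}n_j\le\frac{\mathcal E}{(1-\delta)\ln2}.$$

Consider a cell with at least $\delta2^j$ weak positions, and choose any two of its positions $x,x'$. Since $1-2p_x\le2\sqrt{E_x/\pi}$, the cell has no erasures with probability at most
$$(E_x+E_{x'})\exp(2-\delta2^{\delta j/2})\le8^{-j}(E_x+E_{x'}).$$
There are at most $2^{-j}n_j/(1-\delta)$ other cells. Therefore
$$\sum_{j\in J}2^j\,\mathbb EU_j\le\frac{\mathcal E}{(1-\delta)^2\ln2}+o(\mathcal E).$$

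For small $\delta$, comparison with (10) gives $j\in J$ with $\mathbb EU_j\le(1-\eta/2)k_j$. Here $k_j\ge r-j\to\infty$, and $U_j$ is a sum of independent indicators. By Chebyshev's inequality, (9) tends to $0$. This proves Theorem 4.

For Theorem 6(b), restrict $J$ to $j\le r-s$, where (9) remains valid. For $j>r-s$, Hoeffding's inequality gives $2^jk_j\le ne^{-j^2/(8m)}$. The discarded terms thus total $o(n\sqrt m)=o(\Lambda k)$, and the same argument applies. ∎

### 5.2 Intermediate orders: Theorem 5

Here $S(m,r+2)=O(k)$, so Lemma 2 with $\varepsilon=1$ gives the upper bound.

For any reliable sequence, of any order, Fano's inequality gives
$$(1-o(1))\,k\ln2\le\tfrac12\sum_x\ln(1+2E_x). \tag{11}$$

Put $\psi_x=\min(1,2E_x)$. Then $\mathbb Eh_x^2\le1-Z(W(x))^2\le\psi_x$. A symmetric channel has capacity at most $\mathbb Eh^2$ bits, because $H((1-h)/2)\ge1-h^2$. The node $(m-1,r-1)$ has dimension $(\rho+o(1))k$, so Fano's inequality at that node gives
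$$(\rho-o(1))k\le\sum_y\psi_{0y}\psi_{1y}\le\tfrac12\sum_x\psi_x^2 .$$
The function $(u-\ln(1+u))/u^2$ decreases and its numerator increases. Hence
$$E_x\ge\tfrac12\ln(1+2E_x)+\tfrac12(1-\ln2)\psi_x^2 .$$
Summing over $x$ completes the proof. ∎

### 5.3 Theorem 3 for $r\le m^{1/10}$

The lower bound in Theorem 3 follows from (11). For the upper bound in this range, we give the large end nodes nearly orthogonal signals.

Fix $\eta>0$. Put $L=\lceil\sqrt m\rceil$, $N=\lceil m^{3/2}\rceil$ and $M=m^{1/5}$, so that $\ln k=o(M)$. Choose a set $A$ of $N$ positions with distinct suffixes of length $L$, such that
$$\Big|\sum_{a\in A}(-1)^{c(a)}\Big|\le m^{-1/8}N$$
for every nonconstant affine function $c$. A random choice works, by Hoeffding's inequality and the union bound.

Call an end node $(j,1)$ *long* if $j\ge L$. Its path $\pi$ has weight $r-1$, and we pad it with zeros to length $m$. The profile is the sum of three parts.

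1. For each long node and each $a\in A$, position $a+\pi$ gets energy $(1+\eta)(j+1)\ln2/N$.
2. Each position $a+x$ with $a\in A$ and $|x|\le r-2$ gets energy $M$.
3. Each position of weight below $r$ gets energy $M$. So does each position of weight $r$ that has at least two ones among its last $L$ symbols.

The dimensions of the end nodes add up to $k$, so part 1 costs at most $(1+\eta)k\ln2$. Parts 2 and 3 cost at most
$$Mk(m,r-1)+M(N+L^2)k(m,r-2)=Mk\cdot O(r/m+Nr^2/m^2)=o(k).$$

Suppose an information path $\xi$ meets no long node. Then $\xi$ and all its subsets are among the positions of part 3. By (4), $Z_\xi\le2^re^{-M}$.

Now take a long node, and let $y$ be the suffix of length $j$ of some $a\in A$. At each step to $\mathbf u$, keep only the factor in (1) that agrees with $a$. This shows that $W_\pi(y)$ is at least as good as the $\oplus$-sum of the channels $W(a+x)$, $x\subseteq\pi$. All these positions except $a+\pi$ are pilots.

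With noiseless pilots, the node therefore sees its $2^{j+1}$ words on $N$ distinct Gaussian positions. The signals have squared norm $\mu^2=2(1+\eta)(j+1)\ln2$ and pairwise correlation at most $m^{-1/8}$. Project the output on each signal direction and compare with $(1-\delta)\mu$. For small $\delta=\delta(\eta)>0$, the ML error probability, including the pilots, is at most
$$Q(\delta\mu)+2^{j+1}Q\big((1-\delta-m^{-1/8})\mu\big)+N2^re^{-M}=e^{-\Omega(M)}.$$

Lemma 1 now bounds the block error probability by $ke^{-\Omega(M)}\to0$. It remains to let $\eta$ decrease slowly to $0$. ∎

### 5.4 Theorem 3 for $m^{1/10}<r=o(m)$

For larger orders the end nodes become too short for the preceding method. Instead, we place the energy so that the recursion polarizes a weak Gaussian channel. One placement protects only a fraction of the paths, so we use several, each paying only for paths not yet served. Lemma 2 protects the rest.

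Fix a Gaussian channel $V$ of energy $E_0>0$ and binary-input capacity $C$ bits. We construct reliable profiles with $\gamma\le E_0/C+o(1)$. This suffices, since $E_0/C\to\ln2$ as $E_0\to0$.

Write $V^-=V\oplus V$ and $V^+=V\times V$, and define $V^\sigma$ for $\sigma\in\{-,+\}^\nu$ by iteration. By the theorem of Arıkan and Telatar [9], applied to fine quantizations of $V$, the fraction of $\sigma$ with $Z(V^\sigma)\le2^{-2^{\nu/3}}$ is at least $C-o(1)$ as $\nu\to\infty$.

**Step 1. Windows.** Put
$$\rho=r/m,\qquad D=\lceil\ln^2(1/\rho)\rceil,\qquad b=\lceil D/\rho\rceil,\qquad t_0=Db,\qquad t_1=\lfloor m/4\rfloor .$$
Then $D\to\infty$ and $\rho t_0\sim D^2=o(r)$. Group the first $2t_1$ coordinates into consecutive pairs. Group the first $t_0$ pairs into $D$ *windows* of $b$ pairs each.

In a given word, call a pair $10$ a *minus* and a pair $01$ a *plus*. Each window then has a sequence of signs $\sigma$. The window is *regular* if $\sigma$ has length at least $D$. It is *good* if, in addition, $Z(V^\sigma)\le2^{-2^{D/3}}$. Among all choices of the signs in a regular window, a fraction at least $C-o(1)$ are good.

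For $t_0\le t\le t_1$, let $B_t$ be the set of words of length $2t$ with more than $3\rho t$ ones or fewer than $\rho t/2$ pluses. Include in $B_{t_0}$ also the words with no good window. An information path is *typical* if it has no prefix in any $B_t$.

**Step 2. The main profile.** The *twist* of a pair exchanges $10$ and $11$, and fixes $00$ and $01$. Let $\tau_i$ twist all pairs from the start of window $i$ onward. Let $X_i$ be the set of words of weight $r$ in which window $i$ is regular and no earlier window is good. For each $i\le D$, give position $\tau_i(x)$ the energy
$$E_0\quad\text{if }x\in X_i,\qquad\qquad D^4(r-|x|)\quad\text{if }|x|<r .$$

Positions of the second kind are pilots. Their total cost is $O(D^5\rho k)=o(k)$.

The set $X_i$ is closed under sign changes in window $i$. So at least $(C-o(1))|X_i|$ of its words have $i$ as their first good window. These subsets are disjoint for different $i$, whence $\sum_i|X_i|\le k/(C-o(1))$. The main profile thus costs at most $(E_0/C+o(1))k$.

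**Step 3. A typical path up to its first good window.** Let $\xi$ be typical, and let its first good window be $i$, with signs $\sigma$. Let $\pi$ be the prefix of $\xi$ ending with that window, so that $|\pi|\le3\rho t_0=O(D^2)$. Let $\tau$ twist all remaining pairs. We show that
$$Z_\pi(\tau y)\le2^{-F(s+1)}\qquad\text{whenever } s=r-|\pi|-|y|\ge0, \tag{12}$$
with $F=D^3$.

Call a prefix $x$ *admissible* if each of its pairs is contained in the corresponding pair of $\pi$, except that at a sign of $\pi$ in window $i$ it may be any of $00,01,10$. We use only the positions $\tau_i(xy)$ with $x$ admissible. There are at most $3^{|\pi|}$ of them. If $s=0$ and $|x|=|\pi|$, then $xy\in X_i$. In all other cases the position is a pilot of energy at least $D^4\max(s,1)$.

Treat the pilots as noiseless, and first let $s=0$. Read $\pi$ pair by pair. We claim that an admissible remainder of maximum weight has a channel at least as good as $V^{\sigma'}$, where $\sigma'$ lists the signs read so far in window $i$. We also claim that every other admissible remainder has a noiseless channel.

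To check one step, fix the later pairs. Let $T$ be the channel guaranteed when the current pair has maximum weight. It is either $V^{\sigma'}$ or noiseless.

If the current pair is not a sign in window $i$, its admissible positions are the subsets of the pair of $\pi$. One of them carries $T$ and the others are noiseless, so $T$ is passed on.

If it is a sign in window $i$, position $00$ is noiseless, while $01$ and $11$ carry $T$. Write $T_{00},\dots,T_{11}$ for the four channels. By (1), a minus and a plus give, respectively,
$$(T_{00}\oplus T_{10})\times(T_{01}\oplus T_{11}),\qquad (T_{00}\times T_{10})\oplus(T_{01}\times T_{11}). \tag{13}$$
These are at least as good as $T^-$ and $T^+$, which proves the claims.

Thus we obtain $V^\sigma$ when $s=0$. When $s\ge1$, the same argument gives a noiseless channel. Restoring the noise of the pilots, we get
$$P(W_\pi(\tau y))\le\mathbf 1_{\{s=0\}}\,2^{-2^{D/3}}+3^{|\pi|}e^{-D^4\max(s,1)} .$$
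For large $D$, this and (2) imply (12).

**Step 4. The rest of a typical path.** Suppose (12) holds for some prefix of $\xi$ with $F\ge0$. It also holds trivially for $s=-1$. Put $\zeta=2^{-F}$.

In the next pair, the positions $00,01,11,10$ are twists of words of weights $0,1,1,2$. Let $s\ge0$ denote the depth after this pair. By (1), (2) and (13) we obtain:

| next pair of $\xi$ | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| bound on $Z$ | $\zeta^{s+1}$ | $2\zeta^{s+1}$ | $\zeta^{s+2}\zeta^{s}+\zeta^{2s+2}$ | $4\zeta^{s+1}$ |
| new value of $F$ | $F$ | $F-1$ | $2F-1$ | $F-2$ |

An unpaired coordinate leaves $F$ unchanged if it is $0$, and lowers $F$ by $1$ otherwise. So, after $q$ pluses beyond $\pi$,
$$F=2^q\Big(D^3-\sum_l2^{-q_l}\Big).$$
The sum is over the ones read beyond $\pi$. Here $q_l$ is the value of $q$ just after the $l$-th one of $\xi$ has been processed.

If $l>3\rho t_0$ and the $l$-th one lies in pair $t$, typicality gives $t>t_0$ and $l\le3\rho t$. Hence $q_l\ge l/6-3\rho t_0$, and the paired ones contribute $O(D^2)$ to the sum. After the last pair, $q\ge\rho t_1/2-3\rho t_0\ge r/9$. The unpaired ones therefore contribute at most $r2^{-r/9}$.

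It follows that $F$ stays positive and ends at $2^{r/9}$ or more. Since $r>m^{1/10}$, we get $Z_\xi\le4^{-m}$.

**Step 5. The remaining paths.** For $t_0\le t\le t_1$ and $j\le r$, let $A_{t,j}$ be the set of words of length $2t$ contained in some member of $B_t$ of weight $j$. Let $G$ be the profile of Lemma 2 for the node $(m-2t,r-j)$, with $\varepsilon=1$. Add energy $G(y)+j$ to every position $xy$ with $x\in A_{t,j}$ and $|y|\le r-j+2$.

By (4), every $\pi\in B_t$ of weight $j$ has $Z_\pi(y)\le e^{-G(y)}$. By Lemma 2, every information path extending $\pi$ has
$$Z_\xi\le\exp(-(m/2-r)^2/2)\le4^{-m}.$$
All information paths are now covered, so the block error probability is at most $2^{-m}$.

It remains to show that the added energy is $o(k)$. By (6), each $x\in A_{t,j}$ costs $O(t\cdot k(m-2t,r-j+2))$. Put $\theta=\rho/(1-\rho)$. Every point probability of the binomial law $\mathrm{Bin}(m-2t,\rho)$ is $O(r^{-1/2})$, while $\mathrm{Bin}(m,\rho)$ takes the value $r$ with probability $\Omega(r^{-1/2})$. Therefore
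$$k(m-2t,r-j+2)=O\big(k\,\theta^{j-2}(1-\rho)^{2t}\big).$$

Let $x$ have $2t$ independent Bernoulli$(\rho)$ symbols, so that it has probability $\theta^{|x|}(1-\rho)^{2t}$. Let $\Delta_t(x)$ be the least number of ones that must be added to $x$ to reach $B_t$. Summing over $j\ge|x|+\Delta_t(x)$, we bound the added energy by
$$O(k\rho^{-2})\sum_{t=t_0}^{t_1}t\;\mathbb E\,\theta^{\Delta_t(x)}. \tag{14}$$

By Chernoff's bound, $x$ has at most $5\rho t/2$ ones and at least $3\rho t/4$ pluses, except with probability $e^{-\Omega(\rho t)}$. At least $\rho t/4$ additions are then needed to meet either counting condition of $B_t$.

Each window of $x$ contains about $2D$ signs on average. So the windows are good independently, each with probability at least $C-o(1)$. Except with probability $e^{-\Omega(D)}$, at least $CD/2$ of them are good, and each needs an addition to be spoiled.

The expectation in (14) is thus $e^{-\Omega(D)}$ for $t=t_0$, and $e^{-\Omega(\rho t)}$ for $t>t_0$. Hence (14) is at most $k\rho^{-O(1)}e^{-\Omega(D)}$. This is $o(k)$ because $D\ge\ln^2(1/\rho)$. ∎

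### 5.5 Stopping at repetition codes: Theorem 6(a)

Put $K_\pi(y)=-2\ln Z_\pi(y)$, which equals $2E_y$ at the root. Consider two channels with values $a\le b$. A step to $\mathbf u$ gives $a+b$. By (3) and convexity, a step to $\mathbf v$ gives a value
$$K'\le a(1-e^{-b})\le a\min(1,b).$$

Fix $L\ge3$ and define
$$\Gamma(a)=\int_{1/L}^1(1-e^{-ua})\,u^{-2}du .$$
Then $0\le\Gamma(a)\le\min(a,L)\ln L$, and
$$\Gamma(a)+\Gamma(b)-\Gamma(a+b)=\int_{1/L}^1(1-e^{-ua})(1-e^{-ub})\,u^{-2}du\ \ge\ \tfrac1{16}\min(K',L). \tag{15}$$
For the inequality, integrate only over $[1/a',2/a']$, where $a'=\min(\max(a,2),L)$, and use $1-e^{-v}\ge\frac12\min(1,v)$.

Let $\Sigma(\pi)=\sum_y\min(K_\pi(y),L)$. Summing (15) along the paths $\pi,\pi0,\pi00,\dots$ and telescoping, we get
$$\sum_{i\ge0}\Sigma(\pi0^i1)\le16\ln L\cdot\Sigma(\pi).$$
Apply this $r$ times, and use $\Sigma(\pi0)\le\Sigma(\pi)$ for the trailing zeros. This gives
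$$\sum_{|\xi|=r}\min(K_\xi,L)\le2\mathcal E\,(16\ln L)^r .$$

In $\Psi_0$, a path $\xi$ of weight $r$ is the first information path through its end node. So the block error probability is at least $P(W_\xi)$. For a reliable sequence, (2) then gives $K_\xi\ge L$ for all these paths once $m$ is large. Since $\binom mr\sim k$,
$$\liminf\gamma\ge\frac{L}{2(16\ln L)^r}.$$
As $L$ is arbitrary, $\gamma\to\infty$. ∎

## 6 Comparison

Table 1 compares our results with the guarantees for equal energies.

**Table 1.** Asymptotic energy per information bit.

| Codes | Recursive [1], equal energies | Algebraic [4], equal energies | Recursive, best profile |
|---|---|---|---|
| fixed $r\ge2$ | $n^{1-2^{1-r}+o(1)}$ | $n^{1-o(1)}$ | $\ln2$ |
| $r\to\infty$, $r=o(m)$ | $n^{1-o(1)}$ | $n^{1-o(1)}$ | $\ln2$ |
| $r/m\to\rho\in(0,1/2)$ | $n^{1-H(\rho)+o(1)}$ | $n^{1-H(\rho)+o(1)}$ | $\Theta(1)$ |
| rate $1/2$ | $m\ln2$ | $\Theta(m)$ | $\sqrt{2m/\pi}\,\ln2$ |

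The first and last entries for [1] restate its Corollary 6, since a Euclidean weight $\varrho$ corresponds to $\gamma=n^2/(2k\varrho^2)$. The middle entries follow from (9) with $j=r-1$, which forces a symbol energy of at least $n^{-o(1)}$. A symbol energy of $m$ is always enough.

The guarantee of [4] covers at most $k(m,\lfloor(m-r)/2\rfloor-1)$ hard-decision errors. This number never exceeds $n(1/2-\Omega(m^{-1/2}))$, and at fixed rate it is $n^{H(1/4)+o(1)}$. These two bounds give the entries for [4].

## 7 Concluding remarks

For every order $r=o(m)$, the whole gap between recursive decoding and the Shannon limit can be removed at the transmitter, without deleting an information bit. At fixed rate, the required energy falls from order $\log n$ to order $\sqrt{\log n}$, and no profile does better with this decoder.

These results are asymptotic and constrain only the total energy. They give no improvement when all symbols must have equal energy. Two questions remain open. One is the exact threshold for $r/m\to\rho\in(0,1/2)$. The other is whether a different polynomial-time decoder, with a suitable profile, can work with $\gamma=o(\sqrt{\log n})$ at fixed rate.
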